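\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Distributed TD(0) on Fixed Directed Networks:\\ No Smooth Version of Push-Sum Is Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-shot averaging lets $N$ agents speed up TD(0) by a factor of $N$, provided they can compute one average. On a directed network the standard tool for this is push-sum, and it has been open whether some version of it converges in time polynomial in $N$. We give a negative answer for all deterministic, anonymous broadcast methods with differentiable updates, whatever their memory and message size. They need $N^{\Omega(\log N)}$ rounds, even on a network that never changes and has in- and out-degrees at most two. Giving up exact averaging does not help: after $T$ steps, with communication at every step, the worst-case speedup in policy evaluation is at most $2^{O(\sqrt{\log T})}$, however large the network. For methods with nonnegative weights, the two bounds become $2^{\Omega(\sqrt N)}$ and $O(\log^2T)$.
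\end{abstract}

\section{Introduction}

A basic reason to run reinforcement learning on many agents is the hope that $N$ of them will learn $N$ times faster than one. Liu and Olshevsky \cite{LO} proved that this happens for temporal difference (TD) learning \cite{Sutton} if the agents run TD(0) separately and average their results once.

The value of this guarantee depends on the cost of that one average. On a fixed undirected graph, $O(N\log(1/\epsilon))$ rounds suffice \cite{Ol}. On a directed graph, \cite{LO} proposes push-sum \cite{KDG,BBTTV}, whose general guarantee is $N^{O(N)}\log(1/\epsilon)$ rounds \cite{NO}. It records as open whether a version of push-sum can have a polynomial convergence rate in $N$.

There is reason to hope that it can. On a fixed graph, agents have time to explore their surroundings and tune their weights, and they may use memory, momentum and negative coefficients. Moreover, agents that sample the same Markov Decision Process (MDP) do not need an exact average, since any well-spread weights reduce the variance. We show that none of this is enough.

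\subsection{Related Literature}

Linear speedups for TD learning under Markov sampling appear in \cite{KSJM,TPO}, and the communication needed by federated Q-learning is studied in \cite{SC}. These works take an averaging step as available. A TD method for directed networks is analyzed in \cite{YZL}.

Exponential convergence times are known for particular iterations, such as the equal-neighbor rule on a fixed directed graph \cite{CFN} or on changing undirected graphs \cite{OT2}. Limits of the push-pull method on changing directed graphs are studied in \cite{WHAY}, and the lower bounds of \cite{LHXY} concern a prescribed mixing matrix. Such results leave open the possibility of better weights or a better recursion.

The closest earlier work is by Olshevsky and Tsitsiklis \cite{OT1}, who proved an $\Omega(N^2)$ bound for smooth averaging methods that store one number per agent. We borrow their idea of linearizing at a consensus point. Their model does not require anonymity, while ours places no limit on memory.

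Without smoothness, anonymous agents that know their out-degrees can average quickly. History trees, which test inputs for equality, need $2N-2$ rounds \cite{Vig}. Finite-time ratio consensus \cite{Cha} instead tests matrices built from the data for singularity. Without knowledge of out-degrees, anonymous averaging is impossible in general \cite{HT}.

Two further ingredients of our proof are borrowed. Building networks that anonymous agents cannot tell apart is the technique of graph fibrations \cite{BV}. Deriving a lower bound from a polynomial that is bounded on a grid follows \cite{EZ,NS}.

\subsection{Our contributions}

We answer the question in \cite{LO} negatively for every smooth method that has the information push-sum has. To our knowledge, this is the first superpolynomial lower bound for this class of methods on a fixed graph. We also prove a stronger statistical statement: on some directed networks, such methods cannot obtain even a polynomial speedup in policy evaluation in polynomial time.

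The main new tool is a family of networks that hide a binary counter. The influence of distant agents is attenuated by a product of parameters of the counter. We show that no short linear computation can undo this attenuation on the whole family.

\section{Preliminaries}

\subsection{Temporal Difference Learning}

Consider a fixed policy in an MDP with discount factor $\gamma\in(0,1)$ and features $\phi$. After observing a transition $(s,s',r)$, TD(0) performs the update
\[
\theta\leftarrow\theta+\alpha_t\big(r+\gamma\theta^T\phi(s')-\theta^T\phi(s)\big)\phi(s).
\]
Let $\theta^*$ be its limit and let $\sigma^2$ be the mean squared TD error at $\theta^*$.

Our lower bounds use only the simplest instances. For $\sigma>0$ and $\nu\in\{-1,1\}$, let $\mathcal M_{\nu,\sigma}$ have one state, the feature $\phi=1$, and two equally likely actions with rewards $\sigma(\nu+1)$ and $\sigma(\nu-1)$. Then $\theta^*=\nu\sigma/(1-\gamma)$, and the TD error at $\theta^*$ is $\pm\sigma$. An observed transition carries only its reward. Rewards are independent across agents and times.

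With $T$ samples, one agent attains mean squared error $\sigma^2/((1-\gamma)^2T)$ by rescaling its sample mean. The \emph{speedup} of a distributed method is the factor by which it improves on this. By \cite[Theorem 1(c)]{LO}, TD(0) followed by one exact average has error at most $8\sigma^2/((1-\gamma)^2NT)+O(1/T^2)$.

\subsection{The Distributed Model}

A \emph{network} is a fixed, simple, strongly connected directed graph on a set $\mathcal V$ of $N$ agents. We say that $v$ \emph{hears} $u$ if there is an edge from $u$ to $v$. Each agent knows $N$, the number of rounds $T$, and the pair $\deg(v)$ consisting of its in-degree and out-degree.

Agent $v$ has a state $\xi_v(t)$, a real vector of any finite dimension, and $\xi_v(0)$ is determined by $\deg(v)$. In round $t=0,\dots,T-1$, it receives a real input $r_v(t)$ and broadcasts $\zeta_v(t)=(\xi_v(t),r_v(t))$. If it hears $u_1,\dots,u_p$, it sets
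\begin{equation}\label{eq:model}
\xi_v(t+1)=F_{t,\deg(v)}\big(\zeta_v(t);\,\zeta_{u_1}(t),\dots,\zeta_{u_p}(t)\big).
\end{equation}
The maps $F$ may depend on $N$, $T$ and $\gamma$. They are symmetric in their last $p$ arguments, because agents have no identifiers. The output $\hat\theta_v$ is the first coordinate of $\xi_v(T)$. In policy evaluation, the inputs are the observed rewards. In average consensus, $r_v(t)=x_v$ for all $t$, and the goal is $\bar x=\frac1N\sum_vx_v$.

We consider three classes of methods.
\begin{itemize}
\item A method is \emph{smooth} if each $F$ is differentiable at every argument that occurs, on some network, when all inputs are zero.
\item A method is \emph{linear} if its state has a control part and a data part. The control part evolves by any symmetric rule that reads only control parts. The data part contains the output. It is updated by affine combinations of data parts and inputs, with coefficients determined by control parts.
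\item A linear method is \emph{nonnegative} if all these coefficients are nonnegative.
\end{itemize}
Every linear method may be regarded as smooth. Only finitely many control values occur for given $N$ and $T$, so the dependence on them can be taken to be locally constant.

In push-sum, each agent repeatedly splits a numerator and a denominator equally among itself and its out-neighbors, and outputs their ratio. The denominator is a control variable, so push-sum is nonnegative. On $\mathcal M_{\nu,\sigma}$, so is TD(0) with step-sizes at most one, followed by or interleaved with push-sum. Momentum, Chebyshev acceleration and gradient tracking give linear methods, with any rule of the form (\ref{eq:model}) for learning the weights from the graph.

\section{Lower Bounds for Smooth Methods}

\begin{theorem}\label{thm:main}
For every $T\ge4$ there is an integer $M=2^{O(\sqrt{\log T})}$ with the following property. Let $N\ge2M$ be a multiple of $M$, and consider any smooth method with $T$ rounds for $N$ agents. There is a network with $N$ agents and all in- and out-degrees at most two on which the following hold.

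(a) Average consensus fails: for some $x\in[-1,1]^N$ and some agent $v$,
\[
|\hat\theta_v-\bar x|>\tfrac18\|x\|_\infty .
\]

(b) Let $\nu$ be a uniformly random sign and let the inputs be rewards from $\mathcal M_{\nu,\sigma}$. For all sufficiently small $\sigma>0$, and for every $\sigma>0$ if the method is linear,
\[
\frac1N\sum_{v\in\mathcal V}E\big[(\hat\theta_v-\theta^*)^2\big]\ \ge\ \frac1{2M^2}\cdot\frac{\sigma^2}{(1-\gamma)^2T}.
\]

(c) For nonnegative methods, (a) and (b) hold with an integer $M=O(\log^2T)$ instead, and with $60M$ in place of $2M^2$. In this case one network serves for all methods.
\end{theorem}

The proof gives $\log_2M=(3+o(1))\sqrt{2\log_2T}$ in parts (a) and (b). Hence for every large $n$ there is a size $N\in[n/2,n]$ at which every smooth averaging method needs
\[
N^{(1/18-o(1))\log_2N}
\]
rounds in the worst case. Likewise, part (c) gives $2^{\Omega(\sqrt N)}$ rounds for nonnegative methods. A convergence time of $\mathrm{poly}(N)\log(1/\epsilon)$ is therefore impossible, and so is $\mathrm{poly}(N,1/\epsilon)$. The same bounds apply to distributed optimization, since $\bar x$ minimizes $\sum_v(\theta-x_v)^2$.

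Part (b) does not assume that the method tries to average, and it allows communication after every sample. Its right-hand side does not decrease with $N$.

\emph{In short, one-shot averaging reaches a linear speedup on undirected networks after polynomially many steps in $N$. On some directed networks, polynomially many steps of any smooth method give a speedup of only $N^{o(1)}$.}

\smallskip\noindent{\bf Role of the assumptions.} Anonymity, determinism and smoothness are all needed. Agents with identifiers can flood their inputs in $N-1$ rounds, private random bits supply identifiers with high probability, and the nonsmooth method of \cite{Vig} takes $2N-2$ rounds. The theorem thus identifies what a fast method has to give up. The dependence on accuracy noted in \cite{LO}, namely $O(\log T)$ consensus rounds for fixed $N$, is unaffected.

\section{Proof of our main result}

By the chain rule, the output of a smooth method is differentiable at the zero input. Let $w_v(u,t)$ be its partial derivative there with respect to $r_u(t)$. Our networks consist of $G=N/M\ge2$ \emph{blocks} of $M$ agents each. Define
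\[
W_v=\sum_{u\in\mathcal V}\sum_{t<T}w_v(u,t),\qquad
U_v=\sum_{u\text{ in the block of }v}\ \sum_{t<T}w_v(u,t).
\]
Call $v$ \emph{trapped} if $|U_v|\ge\frac34|W_v|$. Most of the work is to find a network with a trapped agent in every block.

\subsection{Networks that look alike}

A \emph{pattern} is a directed multigraph, with loops allowed, whose vertices we call \emph{classes}. An arc $e=(c,c')$ indicates that $c$ listens to $c'$, so arcs point against the flow of information. Each arc has a weight $d_e$. Let $D_{c'}$ be the total weight of the arcs entering $c'$. We require every $d_e$ and every $D_{c'}$ to be a power of two, possibly $2^0$.

Fix a finite set $\Omega$ of \emph{labels}. An \emph{assignment} gives each arc $e$ a row-stochastic $\Omega\times\Omega$ matrix $P_e$ such that $d_eP_e$ has integer entries. It is \emph{balanced} if
\begin{equation}\label{eq:balance}
\sum_{e\text{ entering }c'}d_e\sum_{\omega\in\Omega}P_e(\omega,\omega')=D_{c'}\qquad\text{for all }c'\text{ and }\omega'.
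\end{equation}

A balanced assignment defines a directed graph. For each class $c$ and label $\omega$, create a \emph{core} agent $(c,\omega)$ together with the following agents, all carrying the label $\omega$:
\begin{itemize}
\item a complete binary \emph{sending tree} with $D_c$ leaves, rooted at the core and directed away from it;
\item for each arc $e$ leaving $c$, a complete binary \emph{receiving tree} with $d_e$ leaves, directed toward its root;
\item a directed path with one new agent for each arc leaving $c$, in a fixed order. Each path agent also hears the root of the corresponding receiving tree, and the core hears the last path agent.
\end{itemize}
For $e=(c,c')$, each leaf of the receiving tree of $(c,\omega)$ for $e$ hears one sending leaf. Exactly $d_eP_e(\omega,\omega')$ of these sending leaves belong to $(c',\omega')$. By (\ref{eq:balance}), this can be arranged so that every sending leaf is used exactly once.

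The resulting graph is simple and has in- and out-degrees at most two. The number of agents with a given label is $4\sum_ed_e$ minus the number of classes. Every agent lies on a path between cores, so the graph is strongly connected if the cores can all reach one another.

For a walk $\pi=(e_1,\dots,e_k)$ in the pattern, write $P_\pi=P_{e_1}\cdots P_{e_k}$. The empty walk gives the identity.

\begin{proposition}\label{prop:walks}
Fix a smooth method, a pattern, a label set and a class $c$. There are real numbers $\kappa_\pi$, indexed by the walks from $c$ with at most $T$ arcs, with the following property. For every balanced assignment whose graph is strongly connected, every core $v=(c,\omega)$ and every $x:\Omega\to\mathbb R$,
\begin{equation}\label{eq:walks}
\sum_{u,t}w_v(u,t)\,x(\mathrm{label}(u))=\sum_\pi\kappa_\pi\,(P_\pi x)(\omega).
\end{equation}
For a nonnegative method, all $\kappa_\pi\ge0$.
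\end{proposition}

The point is that the numbers $\kappa_\pi$ do not depend on the assignment.

\begin{proof}
The \emph{type} of an agent consists of its class and its role: its depth in the sending tree, its position on the path, or its arc and depth in a receiving tree. The type determines the agent's degrees and the multiset of types that it hears, independently of the assignment. By induction on $t$, the state at zero input therefore depends only on $t$ and the type.

Differentiate (\ref{eq:model}) at zero input in the direction $r_u(t)=x(\mathrm{label}(u))$, and denote derivatives by dots. Since $F$ is symmetric, its partial derivatives with respect to two in-neighbors of the same type are equal. Hence, for an agent $v$ of type $\tau$,
\[
\dot\xi_v(t+1)=J_{t,\tau}\,\dot\zeta_v(t)+\sum_{\tau'}J_{t,\tau,\tau'}\operatorname{avg}\big\{\dot\zeta_u(t):v\text{ hears }u,\ u\text{ has type }\tau'\big\}.
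\]
Here $\tau'$ ranges over the types that $v$ hears, and the matrices $J$ do not depend on the assignment. Also $\dot\xi_u(0)=0$ and $\dot\zeta_u(t)=(\dot\xi_u(t),x(\mathrm{label}(u)))$.

Unrolling this recursion expresses the left side of (\ref{eq:walks}) as a linear combination, with coefficients independent of the assignment, of terms of the following kind. A walker starts at $v$ and is given a sequence of at most $T$ types. At each step it moves to a uniformly random in-neighbor of the next type. The term is the expected value of $x$ at its final label.

From a core with label $\omega$, the walker can only follow the path into the receiving tree of an arc $e$, which the type sequence determines. It reaches a uniformly random leaf, crosses to an agent with label $\omega'$ with probability $P_e(\omega,\omega')$, and then moves toward that agent's core. Its label changes only at these crossings. Each term therefore equals $(P_\pi x)(\omega)$, where $\pi$ lists the arcs crossed. Grouping the terms by $\pi$ proves (\ref{eq:walks}).

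For a nonnegative method, the control parts have derivative zero, and the entries of the matrices $J$ that act on data and inputs are nonnegative.
\end{proof}

In both constructions below, a label has a coordinate $g\in\mathbb Z_G$ that names its block. View $P_\pi$ as a random update of the label of a core $v$, and let $q_\pi$ be the probability that the final value of $g$ differs from the initial one. Taking $x=1$, and then the indicator of the block of $v$, gives
\begin{equation}\label{eq:WU}
W_v=\sum_\pi\kappa_\pi,\qquad U_v=W_v-\sum_\pi\kappa_\pi q_\pi .
\end{equation}
The $\kappa_\pi$ can be arbitrarily large and of either sign, so it is not enough to make the $q_\pi$ small. We will use their algebraic form.

\subsection{A hidden counter}

Set
\[
L=\big\lceil\sqrt{2\log_2T+4}\,\big\rceil,\qquad K=2^L,\qquad m=L^2,
\]
so that $L\ge2$ and $T^2\le2^{m-4}$. Let $Z$ be the smallest power of two with $Z\ge2mK$, and put $d=2Z$ and $\beta=2/d$. A label is
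\[
(g,y_0,y_1,\dots,y_L,z)\in\mathbb Z_G\times\{0,1\}^{L+1}\times\{1,\dots,Z\}.
\]
The classes are $C_1,\dots,C_{L+1}$, and $B_{j,i}$ for $1\le j\le L$ and $0\le i\le m$. The table lists the arcs, for $1\le j\le L$ and $1\le i\le m$. It describes each $P_e$ as a random update of the label. The numbers $f_j(i,z)\in\{0,\frac14,\frac12\}$ are free parameters.

\begin{center}
\begin{tabular}{lcl}
\toprule
Arc & Weight & Update\\
\midrule
$(C_1,B_{j,0})$ & $d$ & resample $y_0$ and $z$ uniformly\\
$(B_{j,i-1},B_{j,i})$ & $d$ & if $y_{j-1}=1$, flip $y_j$ with probability $f_j(i,z)$\\
$(B_{j,m},C_j)$ & $d$ & if $y_{j-1}=1$, set $y_j=1$ with probability $\beta$;\\
 & & then, in all cases, resample $y_{j-1}$ uniformly\\
$(C_{j+1},C_j)$ & $1$ & set $y_j=0$\\
$(C_1,C_{L+1})$ & $1$ & replace $g$ by $g+y_L$\\
$(C_1,C_j)$, $d-1$ parallel arcs & $1$ & no change\\
\bottomrule
\end{tabular}
\end{center}

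We have $D_{B_{j,i}}=d$, $D_{C_{L+1}}=1$, and $D_{C_j}=2d$ for $j\le L$. These are powers of two, which is the only purpose of the last row. Since $\sum_ed_e=L(m+3)d+1$ and each block has $2^{L+1}Z$ labels, a block has
\[
M=O(L^78^L)=2^{O(\sqrt{\log T})}
\]
agents, whatever the parameters.

A walk from $C_1$ splits into \emph{tours} at its returns to $C_1$. For $j\le L$, a $j$-tour passes through $B_{j,0},\dots,B_{j,m}$ and then descends through $C_j,\dots,C_1$. An $(L+1)$-tour goes to $C_{L+1}$ and descends. An \emph{idle} tour starts with an arc from the last row and descends.

Let $I=[\frac1{2K},\frac12]$ and $\Delta=2^{-m}/(4mK)$.

\begin{lemma}\label{lem:counter}
There is a finite set $A\subset I$, within distance $\Delta$ of every point of $I$, with the following property. For each $a\in A^L$, the parameters can be chosen so that the assignment is balanced, its graph is strongly connected, and tours act on $(g,y_1,\dots,y_L)$ as follows.

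(i) A $j$-tour with $j\le L$ reads $y_{j-1}$, which is a fresh fair bit when $j=1$. If $y_{j-1}=0$, it leaves $y_j$ unchanged. If $y_{j-1}=1$, it changes $y_j$ from $0$ to $1$ with probability $a_j$, and from $1$ to $0$ with probability $a_j-\beta$. In both cases it then sets $y_1,\dots,y_{j-1}$ to zero.

(ii) An $(L+1)$-tour reads $y_L$, adds it to $g$, and sets $y_1,\dots,y_L$ to zero.

(iii) An idle tour only sets some of the bits to zero.
\end{lemma}

\begin{proof}
\emph{Balance.} All entries of the matrices of weight $d$ are multiples of $1/d$, and the updates of weight one are deterministic. The matrices in the first two and the last two rows of the table are doubly stochastic. It remains to check (\ref{eq:balance}) at $C_j$ for $j\le L$.

The column sums for $(B_{j,m},C_j)$ are $1+\beta/2$ at labels with $y_j=1$ and $1-\beta/2$ at labels with $y_j=0$. This arc therefore contributes $d+1$ and $d-1$, respectively. The arc $(C_{j+1},C_j)$ contributes $0$ and $2$, and the idle arcs contribute $d-1$. The total is $2d$ in both cases.

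\emph{Tours.} Statements (ii) and (iii) follow from the table. For (i), note that $y_0$ and $z$ are resampled at the start of every tour that uses them. When $y_{j-1}=1$, the arcs from $B_{j,0}$ to $B_{j,m}$ flip $y_j$ an odd number of times with probability
\[
p_j=\frac12-\frac1{2Z}\sum_{z=1}^Zs_j(z),\qquad s_j(z)=\prod_{i=1}^m\big(1-2f_j(i,z)\big).
\]
Each factor can be $1$, $\frac12$ or $0$. We may thus choose $s_j(z)\in\{0,2^{-z}\}$ for $z\le m$ and $s_j(z)\in\{0,1\}$ for $z>m$. In this way $\sum_zs_j(z)$ can be any multiple of $2^{-m}$ in $[0,Z-m]$.

Including the next arc, $y_j$ rises with probability $a_j:=\beta+(1-\beta)p_j$ and falls with probability $(1-\beta)p_j=a_j-\beta$. The attainable values of $a_j$ include a grid with spacing at most $2^{-m}/(2Z)\le\Delta$. Its smallest point is at most $\beta+m/(2Z)\le1/(2K)$, and its largest is at least $1/2$. Let $A$ be the part of this grid that lies in $I$.

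\emph{Connectivity.} We follow edges backward, as the walker does. Every core leads to a core of class $C_1$. Every core is also reached from one, because of (\ref{eq:balance}) and because the pattern without $C_1$ is acyclic. So it suffices to connect any two labels by tours with positive probability.

An $(L+1)$-tour clears $y_1,\dots,y_L$. If $y_1=\dots=y_j=0$, the tours $1,\dots,j$ can set $y_j=1$ and leave the other bits among $y_1,\dots,y_L$ as they were. Hence the tours $1,\dots,L+1$ can increment $g$. After reaching the desired $g$, we can set any $y_L,\dots,y_1$, in that order. Finally, a $1$-tour that reads $y_0=0$ can end with any $y_0$ and $z$, and it changes nothing else.
\end{proof}

Call a core of class $C_1$ \emph{basic} if its label has $y_1=\dots=y_L=0$. Every block contains basic cores. The next lemma says that each use of $a_{j+1}$ must be paid for with a factor $a_j$.

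\begin{lemma}\label{lem:monomials}
Let $\pi$ be a walk from $C_1$ with at most $T$ arcs. Then $q_\pi$ is the same polynomial in $a$ for all basic cores. It is a linear combination of monomials
\begin{equation}\label{eq:monomials}
a_1^{k_1}\cdots a_L^{k_L}\qquad\text{with}\qquad T\ge k_1\ge k_2\ge\dots\ge k_L\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
If $\pi$ ends in an unfinished $(L+1)$-tour, complete that tour. If it ends in any other unfinished tour, delete that tour. Neither change affects $g$, and we are left with at most $T$ complete tours.

A \emph{history} records $(y_1,\dots,y_L)$ after each tour, along with the fair bit read by each $1$-tour. By Lemma \ref{lem:counter}, its law is the same for all basic cores. Fix a history in which $g$ changes. Call a $j$-tour \emph{live} if it reads $y_{j-1}=1$, and let $n_j$ be the number of live $j$-tours. For $j\le L$, let $b_j$ be the number of these that raise $y_j$ from $0$ to $1$.

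The probability of the history is a power of $1/2$ times one factor for each live $j$-tour with $j\le L$. That factor is $a_j$ if the tour raises $y_j$, and it is an affine function of $a_j$ otherwise. So every monomial in the expanded product satisfies $b_j\le k_j\le n_j$.

The bit $y_j$ starts at $0$, and only a $j$-tour can find it at $0$ and leave it at $1$. Every live $(j+1)$-tour finds it at $1$ and leaves it at $0$. Hence $b_j\ge n_{j+1}$, and for $j<L$,
\[
k_j\ge b_j\ge n_{j+1}\ge k_{j+1}.
\]
Since $g$ changes, $k_L\ge b_L\ge n_{L+1}\ge1$. Also $k_1\le n_1\le T$. Summing over the histories counted by $q_\pi$ proves the lemma.
\end{proof}

We use two classical facts about a real polynomial $\psi$ of degree at most $T$ \cite{Riv}. First, if $|\psi|\le S$ on an interval of length $l$, then $|\psi'|\le2T^2S/l$ on that interval (Markov's inequality). Second, if $|\psi|\le S$ on $[0,1]$ and $\eta>0$, then the extremal property of Chebyshev polynomials gives
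\begin{equation}\label{eq:cheb}
|\psi(-\eta)|\le S\cosh\big(T\operatorname{arccosh}(1+2\eta)\big)\le S\cosh(2T\sqrt\eta)\le Se^{2T^2\eta}.
\end{equation}

\begin{lemma}\label{lem:poly}
Let $W\in\mathbb R$, and let $Q$ be any real linear combination of the monomials (\ref{eq:monomials}). Then $|W-Q(a)|\ge\frac34|W|$ for some $a\in A^L$.
\end{lemma}

\begin{proof}
Let $S_0$ and $S$ be the maxima of $|W-Q|$ on $A^L$ and on $I^L$. The interval $I$ has length at least $1/4$, and $Q$ has degree at most $T$ in each variable. By Markov's inequality, each partial derivative is at most $8T^2S$ in absolute value on $I^L$. Thus $S\le S_0+8LT^2\Delta S$. Since $8LT^2\Delta\le1/(8LK)\le1/64$, we obtain $S\le\frac{64}{63}S_0$.

For $0\le j\le L$, define
\[
\lambda_j(\delta)=(1-\delta)(2K)^{-j}+\delta\,2^{-j}.
\]
For $\delta\in[0,1]$ and $j\ge1$, the ratio $a_j(\delta)=\lambda_j(\delta)/\lambda_{j-1}(\delta)$ is a convex combination of $1/(2K)$ and $1/2$. So the curve $a(\delta)$ lies in $I^L$. Since $\lambda_0=1$, with $k_{L+1}=0$ we have
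\[
\prod_{j=1}^La_j(\delta)^{k_j}=\prod_{j=1}^L\lambda_j(\delta)^{k_j-k_{j+1}} .
\]
By (\ref{eq:monomials}), the right side is a polynomial in $\delta$ of degree $k_1\le T$, and it is divisible by $\lambda_L$. Therefore $W-Q(a(\delta))$ agrees on $[0,1]$ with a polynomial $\psi$ of degree at most $T$. This polynomial is bounded by $S$ on $[0,1]$, and it equals $W$ at the root of $\lambda_L$.

That root is $-\eta$, where $\eta=1/(K^L-1)=1/(2^m-1)$. As $2T^2\eta\le2/15$, inequality (\ref{eq:cheb}) gives
\[
|W|\le e^{2/15}\cdot\tfrac{64}{63}\,S_0\le\tfrac43S_0 . \qedhere
\]
\end{proof}

\subsection{Completing the argument}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:walks} to the counter pattern and the class $C_1$. Put $W=\sum_\pi\kappa_\pi$ and $Q=\sum_\pi\kappa_\pi q_\pi$. By (\ref{eq:WU}), every basic core of the network with parameter $a$ has $W_v=W$ and $U_v=W-Q(a)$. By Lemmas \ref{lem:monomials} and \ref{lem:poly}, there is an $a\in A^L$ for which all basic cores are trapped. We use this network in parts (a) and (b).

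\smallskip\noindent\textbf{Proof of part (a):} Let $v$ be trapped, and suppose that $|\hat\theta_v-\bar x|\le\|x\|_\infty/8$ for all $x\in[-1,1]^N$. Then $\hat\theta_v=0$ at $x=0$. Differentiating along the all-ones vector, and along the indicator of the block of $v$, gives
\[
|W_v-1|\le\tfrac18,\qquad|U_v-1/G|\le\tfrac18 .
\]
Since $G\ge2$, it follows that $\frac{21}{32}\le\frac34|W_v|\le|U_v|\le\frac58$, a contradiction.

\smallskip\noindent\textbf{Proof of part (b):} Let $v$ be trapped. Being trapped is unaffected by rescaling the output, so in this part let $w_v$, $W_v$ and $U_v$ refer to $(1-\gamma)\hat\theta_v$. Let $b$ be the value of this rescaled output at zero input. The rewards are $r_u(t)=\sigma(\nu+\epsilon_{u,t})$, with independent uniform signs $\nu$ and $\epsilon_{u,t}$. Hence
\[
(1-\gamma)(\hat\theta_v-\theta^*)=b+\sigma\Big(\nu(W_v-1)+\sum_{u,t}w_v(u,t)\epsilon_{u,t}\Big)+o(\sigma).
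\]
The remainder is uniform over the finitely many sign patterns, and it vanishes for a linear method.

The expression in parentheses has mean zero. By the Cauchy--Schwarz inequality over the $MT$ inputs of the block of $v$, its second moment is
\[
(W_v-1)^2+\sum_{u,t}w_v(u,t)^2\ \ge\ (W_v-1)^2+\frac{9W_v^2}{16MT}\ \ge\ \frac1{1+16MT/9}\ >\ \frac1{2MT}.
\]
The middle step minimizes over $W_v$, and the last uses $MT\ge5$. We conclude that
\begin{equation}\label{eq:mse}
E\big[(\hat\theta_v-\theta^*)^2\big]\ge\frac{\sigma^2}{2M(1-\gamma)^2T}.
\end{equation}
For a linear method, this holds for every $\sigma$. For a smooth method, it holds for all small $\sigma$: if $b=0$ it follows from the strict inequality above, and if $b\ne0$ the left side has a positive limit as $\sigma\to0$. At least a fraction $1/M$ of the agents are trapped, which proves (b).

\smallskip\noindent\textbf{Proof of part (c):} We replace the counter by a smaller construction. Let $L=\lceil\log_2T\rceil+3\ge5$. The labels are $(g,h)\in\mathbb Z_G\times\{0,\dots,L\}$, and we call $h$ the height. The classes are $C_1,\dots,C_{L+1}$, with the following arcs for $1\le j\le L$.

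\begin{center}
\begin{tabular}{lcl}
\toprule
Arc & Weight & Update\\
\midrule
$(C_1,C_j)$ & $2$ & if $h=j-1$, set $h=j$ with probability $1/2$\\
$(C_{j+1},C_j)$ & $1$ & if $h=j$, set $h=j-1$\\
$(C_1,C_j)$ & $1$ & no change\\
$(C_1,C_{L+1})$ & $1$ & if $h=L$, replace $g$ by $g+1$\\
\bottomrule
\end{tabular}
\end{center}

The three arcs entering $C_j$ contribute to (\ref{eq:balance}) the amounts $1+2+1$ at height $j-1$, $3+0+1$ at height $j$, and $2+1+1$ elsewhere. The last update is a permutation. So the assignment is balanced, with $D_{C_j}=4$ for $j\le L$ and $D_{C_{L+1}}=1$. A block has $M=(L+1)(15L+3)=O(\log^2T)$ agents.

A descent from $C_j$ to $C_1$ sends every height below $j$ to $0$ and fixes the others. Define $j$-tours, idle tours and $(L+1)$-tours as those starting with the first, third and fourth rows of the table. They act as follows.
\begin{itemize}
\item A $j$-tour sends height $j-1$ to $j$ or to $0$ with equal probability. It sends smaller heights to $0$ and fixes larger ones.
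\item An idle tour never increases the height.
\item An $(L+1)$-tour increments $g$ if $h=L$, and always ends at height $0$.
\end{itemize}
The tours $1,\dots,j$ can climb from height $0$ to $j$, and the tours $1,\dots,L+1$ can increment $g$. Strong connectivity follows as in Lemma \ref{lem:counter}.

Let $\Psi(0)=0$ and $\Psi(h)=2^h$ for $h\ge1$, and consider
\[
\Psi(h)+2^L\cdot(\text{number of increments of }g\text{ so far}).
\]
In conditional expectation, this quantity grows by at most one during a $1$-tour, and it does not grow during any other tour.

Now start from any core with $h\le L-3$, and follow a walk $\pi$ with at most $T$ arcs. Its initial descent to $C_1$, if any, neither raises $h$ nor changes $g$. An unfinished last tour is handled as in Lemma \ref{lem:monomials}. Consequently,
\[
q_\pi\le\frac{2^{L-3}+T}{2^L}\le\frac14 .
\]
For a nonnegative method, all $\kappa_\pi\ge0$, so (\ref{eq:WU}) shows that this core is trapped.

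Such cores form a fraction $(L-2)/(15L+3)\ge1/30$ of all agents. The argument for (a) and the bound (\ref{eq:mse}) used only that $v$ is trapped, so they apply unchanged. Averaging (\ref{eq:mse}) over the network gives the factor $60M$.
\end{proof}

\section{Conclusion}

On a fixed directed network, the single average required by distributed TD(0) can take superpolynomial time for any smooth anonymous method. Communicating at every step does not avoid this cost, and neither does settling for unequal weights. A polynomial-time replacement for push-sum must use something beyond our model, such as identifiers, private randomness, or nonsmooth operations on the data.

Our results do not determine the exact worst-case time of smooth methods on fixed networks. It lies between $N^{\Omega(\log N)}$ and the $N^{O(N)}$ guarantee of push-sum. By Theorem \ref{thm:main}(c), a linear method with quasi-polynomial time would have to use negative weights. Whether one exists remains open.

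\end{document}
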